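# A Local Converse to the Resolvability Bound for Mixture Density Estimation in Hellinger Distance

Claude

*Autonomous unpublished manuscript*

***Abstract*—Risk bounds for mixture density estimation balance the error of approximating a density by $k$ components from a class $\mathcal C$ against the error of fitting those components. We prove that, in Hellinger distance, this balance is also a local minimax *lower* bound, for every $\mathcal C$ and around every density $g$ in its closed convex hull. If $g$ needs $k\ge2$ components to be approximated within $\varepsilon$, then any estimator using at most $100k/\varepsilon^2$ observations has squared Hellinger risk at least $c\varepsilon^2$ at some mixture within $\varepsilon$ of $g$, where $c>0$ is an absolute constant. Consequently, in every mixture model, the minimax squared Hellinger risk $R_n$ is attained up to an absolute constant by an estimator with $O(1+nR_n)$ components. If $\mathcal C$ has polynomial Hellinger covering numbers, a single penalized finite mixture estimator is locally minimax at every $g$, up to a factor $O(\log n)$ and an additive term $O(\log n/n)$.**

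## I. Introduction

Let $\mathcal C$ be a nonempty class of probability densities with respect to a σ-finite measure $\mu$ on $(\mathcal X,\mathscr A)$. To avoid measurability questions, we take $\mathscr A$ to be countably generated. The mixtures with at most $k$ components form the class

$$\mathcal G_k:=\Big\{\sum_{i=1}^k w_i\phi_i:\ \phi_i\in\mathcal C,\ w_i\ge0,\ \sum_{i=1}^kw_i=1\Big\}.$$

Let $\mathcal G$ be the closure of $\bigcup_k\mathcal G_k$ in the Hellinger distance $h$, where

$$h^2(f,g):=\frac12\int(\sqrt f-\sqrt g)^2\,d\mu .$$

The class $\mathcal G$ is convex, and it contains all continuous mixtures of jointly measurable subfamilies of $\mathcal C$. A standard way to estimate a density from $n$ i.i.d. observations is to fit an element of $\mathcal G_k$. This raises two questions: how large must $k$ be, and is anything lost by using finite mixtures?

The classical results are upper bounds. Li and Barron [1] obtained an approximation error $O(1/k)$ in the Kullback-Leibler (KL) divergence $D$ when ratios of densities in $\mathcal C$ are bounded. Rakhlin et al. [2] added an estimation error $O(n^{-1/2})$ under boundedness and an entropy condition. Sriperumbudur [3] removed all conditions on $\mathcal C$ by using the distance $\gamma_K$ between embeddings of densities in the Hilbert space of a bounded kernel $K$. He obtained an excess error $O(k^{-1/2}+n^{-1/2})$ and asked which other distances support such an assumption-free analysis.

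In a strong distance such as $h$, no rate of convergence holds for all $\mathcal C$. Instead, one bounds the risk by the best compromise between approximation and complexity, which Barron and Cover [4] called the *index of resolvability*. We use the Hellinger version that charges $1/n$ for each free weight:

$$\varrho_n(g):=\min_{k\ge1}\Big\{h^2(g,\mathcal G_k)+\frac{k-1}{n}\Big\}. \tag{1}$$

For parametric $\mathcal C$, penalized estimators have risk $O((\varrho_n(g)+1/n)\log n)$ [5], [6]. Approximation by finite mixtures also underlies the usual entropy bounds for $\mathcal G$ [7]. These arguments leave open the possibility that some mixtures are easy to estimate although they need many components.

For Gaussian location mixtures this has been settled by separate calculations. Polyanskiy and Wu [8] introduced the *statistical degree*, the number of components needed for accuracy $n^{-1/2}$. Ma et al. [9] determined its order for several classes on the line. Minimax rates were obtained in [10], [11], and the sparsity of the maximum likelihood estimator in [8], [12]. For general $\mathcal C$, Compton et al. [13] proved that mixtures of $M$ given densities have local Hellinger entropy $O(M)$. We know of no earlier result that bounds the estimation error of a general mixture model from below by its approximation error.

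We prove such a bound, with no assumption on $\mathcal C$ and no logarithmic loss. For $g\in\mathcal G$, define

$$B(g,\varepsilon):=\{f\in\mathcal G:h(f,g)\le\varepsilon\},\qquad R_n(g,\varepsilon):=\inf_{\hat g}\sup_{f\in B(g,\varepsilon)}\mathbb E_f\,h^2(f,\hat g),$$

where the infimum is over all density estimators based on $n$ observations. Let $R_n$ be the corresponding minimax risk over all of $\mathcal G$. Our main result, Theorem 4, states that for an absolute constant $c>0$,

$$R_n(g,\varepsilon)\ge c\min\{\varepsilon^2,\ \varrho_n(g)/2\}\qquad\text{for all }\mathcal C,\ g\in\mathcal G,\ n\ge1,\ \varepsilon>0. \tag{2}$$

Thus, if we are told that the truth lies within squared distance $\varrho_n(g)$ of $g$, no estimator improves on the guess $g$ by more than a constant factor in the worst case. It follows that $O(1+nR_n)$ components always suffice for the minimax rate (Corollary 5). It also follows that, for parametric $\mathcal C$, the resolvability bound is locally sharp up to logarithmic terms (Corollary 6). Examples in Section III show that Corollary 5 fails for both $D$ and $\gamma_K$.

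The closest results we know come from approximation theory. Li and Siegel [14] bound the $k$-term approximation error in a Hilbert space by the entropy numbers of the whole symmetric convex hull, allowing signed coefficients. Reis and Rothvoss [15] sparsify convex combinations in a normed space by repeated halving, and add up the errors of the successive stages. Our setting requires nonnegative weights and information about only one small ball, and it does not allow the errors to add up. Section II meets these requirements by using mutual information as a potential.

Several ingredients are borrowed. The extreme point argument goes back to Beck and Fiala [16], and the use of Šidák's inequality [17] inside a cube is familiar from vector balancing [18]. Comparing an extremal distribution with two independent copies of itself recalls the doubling argument of Geng and Nair [19]. An asymptotic link between sparse channel inputs and the number of distinguishable output distributions is due to Han and Verdú [20].

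## II. Splitting a Mixture into Sparser Mixtures

Throughout this section, fix $\phi_1,\dots,\phi_L\in\mathcal C$ and let $\Delta_L$ be the probability simplex. For $w\in\Delta_L$, write $g_w:=\sum_iw_i\phi_i$, and let $|w|_0$ be the number of nonzero weights.

Recall that $h$ is a metric, that $h^2$ and $D$ are jointly convex, and that

$$2h^2(u,v)\le D(u\|v)\le\chi^2(u\|v):=\int\frac{(u-v)^2}{v}\,d\mu . \tag{3}$$

Suppose the densities $u,v$ are bounded by a multiple of a density $g$, and let $m=(u+v)/2$. Then

$$\tfrac12D(u\|g)+\tfrac12D(v\|g)-D(m\|g)=\tfrac12D(u\|m)+\tfrac12D(v\|m). \tag{4}$$

By (3) and the triangle inequality, the right side of (4) is at least

$$h^2(u,m)+h^2(v,m)\ge\tfrac12h^2(u,v). \tag{5}$$

*Definition 1 (Splittable weights):* A vector $w\in\Delta_L$ is *$\delta$-splittable* if $w=(w^++w^-)/2$ for some $w^\pm\in\Delta_L$ with

$$|w^\pm|_0\le\tfrac23|w|_0\qquad\text{and}\qquad\chi^2(g_{w^\pm}\|g_w)\le\delta^2 .$$

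Reducing $L$ components to $s$ takes about $\log(L/s)$ splits, and each split may move the density by about $\delta$. The following theorem shows that the total error can nevertheless be kept at $O(\delta)$, however large $L$ is.

*Theorem 2:* Let $p\in\Delta_L$ have positive entries, let $s\ge1$ be an integer, and let $\delta>0$ and $r=20\delta$. Suppose that every $w\in\Delta_L$ with $h(g_w,g_p)\le r$ and $|w|_0>s$ is $\delta$-splittable. Then $p$ is a convex combination of vectors $w\in\Delta_L$ with $h(g_w,g_p)\le r$ and $|w|_0\le s$.

*Proof:* Write $g=g_p$. For an integer $t\ge0$, let $\mathcal P_t$ be the set of $\Delta_L$-valued random vectors $W$ that take finitely many values and satisfy

$$\mathbb EW=p,\qquad |W|_0\le2^ts,\qquad h(g_W,g)\le r,$$

the last two with probability one. We must show that $\mathcal P_0$ is nonempty. Define

$$I_t:=\inf_{W\in\mathcal P_t}\mathbb E\,D(g_W\|g).$$

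The expectation is the mutual information between $W$ and one observation from $g_W$. Since $g_w\le g/\min_ip_i$ for every $w$, the infimum is finite exactly when $\mathcal P_t$ is nonempty.

We prove by downward induction on $t$ that

$$I_t\le I_{t+1}+4\delta^2<\infty. \tag{6}$$

If $2^ts\ge L$, the choice $W\equiv p$ gives $I_t=I_{t+1}=0$. Now assume (6) with $t+1$ in place of $t$. Fix $0<\eta\le\delta^2$ and choose $W\in\mathcal P_{t+1}$ with $\mathbb ED(g_W\|g)\le I_{t+1}+\eta$.

*Step 1: $g_W$ is usually close to $g$.* Let $W'$ be an independent copy of $W$. By convexity of $h^2$, we have $(W+W')/2\in\mathcal P_{t+2}$. Hence (4) and (5) give

$$I_{t+2}\le\mathbb ED(g_W\|g)-\tfrac12\mathbb Eh^2(g_W,g_{W'})\le I_{t+1}+\eta-\tfrac12\mathbb Eh^2(g_W,g).$$

The last step is Jensen's inequality in $W'$, using $\mathbb Eg_{W'}=g$. The induction hypothesis now yields

$$\mathbb Eh^2(g_W,g)\le8\delta^2+2\eta\le10\delta^2 .$$

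By Markov's inequality, $\beta:=\Pr\{h(g_W,g)>r/2\}\le1/10$.

*Step 2: moving away from the boundary of the ball.* If $\beta=0$, put $V=W$. Otherwise, let $U$ and $U'$ be independent, with the laws of $W$ conditioned on $h(g_W,g)>r/2$ and on $h(g_W,g)\le r/2$, respectively. Using an independent coin, let $V=(U+U')/2$ with probability $2\beta$, and $V=U'$ otherwise. Then

$$\mathbb EV=\beta\,\mathbb EU+(1-\beta)\,\mathbb EU'=p,\qquad |V|_0\le2^{t+2}s .$$

Convexity gives

$$\mathbb ED(g_V\|g)\le\mathbb ED(g_W\|g),\qquad h^2(g_V,g)\le\tfrac12\Big(r^2+\frac{r^2}4\Big)<(0.8r)^2 .$$

*Step 3: splitting.* Starting from $V$, repeat the following operation four times. If the current vector $w$ has $|w|_0>2^ts$, replace it by $w^+$ or $w^-$ with equal probabilities. Otherwise leave it unchanged.

By (3), each operation moves the density by at most $\delta$ in Hellinger distance. All the densities therefore stay within $0.8r+4\delta=r$ of $g$, so the required splits exist. Each operation preserves the mean. By (3) and (4), it increases the expected divergence from $g$ by at most $\delta^2$.

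Since $(2/3)^4<1/4$, the final vector has at most $2^ts$ nonzero entries, and so it belongs to $\mathcal P_t$. Thus $I_t\le I_{t+1}+\eta+4\delta^2$. Letting $\eta\to0$ proves (6), and in particular $I_0<\infty$. ∎

The proof never shows that $I_0$ is small. It uses only the increments of $I_t$, which control the Hellinger error through Step 1.

We next show that a mixture that cannot be split has many separated neighbors. We use Šidák's inequality [17]: every centered Gaussian vector $(Y_1,\dots,Y_N)$, possibly degenerate, satisfies $\Pr\{\max_i|Y_i|\le a\}\ge\prod_i\Pr\{|Y_i|\le a\}$ for $a>0$.

*Lemma 3:* Suppose that $N:=|w|_0\ge24$ and that $w$ is not $\delta$-splittable. Then there is a finite set $\mathcal V\subset\Delta_L$ with $|\mathcal V|\ge e^{N/12}$ such that, for all distinct $v,v'\in\mathcal V$,

$$\chi^2(g_v\|g_w)\le\frac{\delta^2}{16},\qquad h(g_v,g_{v'})\ge\frac{\delta}{960}.$$

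*Proof:* Number the nonzero weights $1,\dots,N$. On the Euclidean space $H:=\{x\in\mathbb R^N:\sum_iw_ix_i=0\}$, consider the quadratic form

$$q(x):=\int_{\{g_w>0\}}\frac{\big(\sum_ix_iw_i\phi_i\big)^2}{g_w}\,d\mu\le\|x\|_\infty^2 .$$

For $x\in H\cap[-1,1]^N$, the vector $w[x]$ with entries $w_i(1+x_i)$ lies in $\Delta_L$, and $\chi^2(g_{w[x]}\|g_w)=q(x)$. Put $\lambda=\delta^2/N$, and let $j$ be the number of eigenvalues of $q$ that exceed $\lambda$.

We claim that $j>N/12$. Suppose not. Let $E$ be the span of the remaining eigenvectors, intersected with $\{\sum_ix_i=0\}$. Its codimension in $\mathbb R^N$ is at most $j+2\le N/6$.

Take an extreme point $x$ of $E\cap[-1,1]^N$. At most $N/6$ of its coordinates lie in $(-1,1)$, since otherwise a nonzero vector of $E$ would be supported on those coordinates. Because $\sum_ix_i=0$, the numbers of coordinates equal to $1$ and to $-1$ differ by at most $N/6$. Each number is therefore at least $N/3$. Moreover, $q(x)\le\lambda\|x\|_2^2\le\delta^2$. Thus $w^\pm=w[\pm x]$ is a $\delta$-split, a contradiction.

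Let $e_1,\dots,e_j$ be orthonormal eigenvectors with eigenvalues $\lambda_1,\dots,\lambda_j>\lambda$. For $\xi\in\mathbb R^j$, define

$$x(\xi):=\frac18\sum_{a=1}^j\sqrt{\frac{\lambda}{\lambda_a}}\,\xi_ae_a,\qquad\text{so that}\qquad q(x(\xi))=\frac{\lambda}{64}\|\xi\|_2^2. \tag{7}$$

When $\xi$ is standard Gaussian, each coordinate of $x(\xi)$ has variance at most $1/64$. A standard normal variable lies in $[-4,4]$ with probability at least $\exp(-7\cdot10^{-5})$. Hence Šidák's inequality and $N<12j$ give

$$\Pr\{\|x(\xi)\|_\infty\le1/2\}\ge e^{-j/1000}.$$

Chernoff's bound gives $\Pr\{\|\xi\|_2^2>4j\}\le(4e^{-3})^{j/2}\le e^{-0.801j}$. It follows that

$$\Omega:=\{\xi:\ \|x(\xi)\|_\infty\le1/2,\ \|\xi\|_2^2\le4j\}$$

has Gaussian measure at least $\frac12e^{-j/1000}$.

The unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$. Any ball of radius $\sqrt j/10$ therefore has Gaussian measure at most $(e/100)^{j/2}\le e^{-1.802j}$. Let $\Xi$ be a maximal $\sqrt j/10$-separated subset of $\Omega$. The balls of this radius centered in $\Xi$ cover $\Omega$, so

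$$|\Xi|\ge\tfrac12e^{1.8j}\ge e^j\ge e^{N/12}.$$

Set $\mathcal V:=\{w[x(\xi)]:\xi\in\Xi\}$. By (7), each $v\in\mathcal V$ satisfies $\chi^2(g_v\|g_w)\le4j\lambda/64\le\delta^2/16$. Also $g_v\le\frac32g_w$. For $v,v'$ corresponding to distinct $\xi,\xi'\in\Xi$, we obtain

$$h^2(g_v,g_{v'})=\frac12\int\frac{(g_v-g_{v'})^2}{(\sqrt{g_v}+\sqrt{g_{v'}})^2}\,d\mu\ge\frac{q(x(\xi-\xi'))}{12}\ge\frac{\lambda j}{12\cdot6400}\ge\Big(\frac{\delta}{960}\Big)^2 .$$

This completes the proof. ∎

## III. Lower Bounds for Mixture Density Estimation

For $g\in\mathcal G$ and $\varepsilon>0$, let

$$k(g,\varepsilon):=\min\{k\ge1:h(g,\mathcal G_k)\le\varepsilon\}$$

be the number of components needed for accuracy $\varepsilon$. It is finite by the definition of $\mathcal G$. Below, $c=10^{-10}$, and $A$ denotes absolute constants that may change from line to line. We have not optimized any of them.

*Theorem 4:* Let $\mathcal C$ be any nonempty class of densities. Let $g\in\mathcal G$, $\varepsilon>0$ and $k=k(g,\varepsilon)$.

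(i) If $k\ge25$, then $B(g,\varepsilon)$ contains at least $e^{k/12}$ finite mixtures whose pairwise Hellinger distances are at least $\varepsilon/24000$.

(ii) If $k\ge2$ and $n\le100k/\varepsilon^2$, then $R_n(g,\varepsilon)\ge c\varepsilon^2$.

(iii) For every $n\ge1$, we have $R_n(g,\varepsilon)\ge c\min\{\varepsilon^2,\varrho_n(g)/2\}$.

*Proof:* (i) Choose a finite mixture $g_p$ with positive weights such that $h(g,g_p)\le\varepsilon/10$. Since $h(g,\mathcal G_{k-1})>\varepsilon$, we have $h(g_p,\mathcal G_{k-1})>0.9\varepsilon$.

Take $s=k-1$ and $\delta=\varepsilon/25$, so that $r=0.8\varepsilon$. The conclusion of Theorem 2 fails for these parameters, and hence so does its hypothesis. There is therefore a vector $w$ that is not $\delta$-splittable, with $h(g_w,g_p)\le0.8\varepsilon$ and $|w|_0\ge k$.

Lemma 3 provides at least $e^{k/12}$ mixtures $g_v$, $v\in\mathcal V$, with pairwise distances at least $\delta/960=\varepsilon/24000$. By (3), they satisfy

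$$D(g_v\|g_w)\le\frac{\delta^2}{16}=\frac{\varepsilon^2}{10^4}, \tag{8}$$

and $h(g_v,g)\le\delta/4+0.8\varepsilon+0.1\varepsilon<\varepsilon$.

(ii) First suppose $k\ge25$. Draw $v$ uniformly from $\mathcal V$, and then draw $n$ observations from $g_v$. By (8), the mutual information between $v$ and the sample is at most $n\varepsilon^2/10^4\le k/100$. By Fano's inequality, any rule for recovering $v$ errs with probability at least

$$1-\frac{k/100+\log2}{k/12}\ge\frac12 .$$

Apply this to the rule that selects the $g_v$ nearest to an estimator $\hat g$. An error forces $h(g_v,\hat g)\ge\varepsilon/48000$. Therefore $R_n(g,\varepsilon)\ge\frac12(\varepsilon/48000)^2\ge c\varepsilon^2$.

Now suppose $2\le k\le24$, and put $\tau=\min\{\varepsilon^2,1/(2n)\}$. Since $n\varepsilon^2\le2400$, we have $\tau\ge\varepsilon^2/4800$. Every $\phi\in\mathcal C$ satisfies $h(g,\phi)>\varepsilon$, so the segment from $g$ to $\phi$ contains some $g'\in B(g,\varepsilon)$ with $h^2(g,g')=\tau$.

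Any estimate satisfies $h^2(g,\hat g)+h^2(g',\hat g)\ge\tau/2$. Le Cam's inequality $\int\min(u,v)\ge\frac12(\int\sqrt{uv})^2$, applied to the product densities, gives

$$R_n(g,\varepsilon)\ge\frac\tau4\int\min\big(g^{\otimes n},g'^{\otimes n}\big)\,d\mu^{\otimes n}\ge\frac\tau8(1-\tau)^{2n}\ge\frac\tau{32}\ge c\varepsilon^2 .$$

(iii) We may assume $\varrho_n(g)>0$. Let $\varepsilon_0^2=\min\{\varepsilon^2,\varrho_n(g)/2\}$ and $k_0=k(g,\varepsilon_0)$. By (1),

$$2\varepsilon_0^2\le\varrho_n(g)\le\varepsilon_0^2+\frac{k_0-1}{n}.$$

Thus $k_0\ge2$ and $n\le k_0/\varepsilon_0^2$. Part (ii) yields $R_n(g,\varepsilon)\ge R_n(g,\varepsilon_0)\ge c\varepsilon_0^2$. ∎

The first consequence is an approximation bound in Hellinger distance that, like the bound of [3] in $\gamma_K$, holds for every $\mathcal C$.

*Corollary 5:* For every $\mathcal C$ and $n$,

$$R_n\ge\frac c2\sup_{g\in\mathcal G}\varrho_n(g). \tag{9}$$

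Let $k_n:=1+\lfloor2nR_n/c\rfloor$. Then every density $f$ satisfies

$$h(f,\mathcal G_{k_n})\le h(f,\mathcal G)+\sqrt{2R_n/c}. \tag{10}$$

Moreover, some estimator $\tilde g$ with values in $\mathcal G_{k_n}$ satisfies $\sup_{g\in\mathcal G}\mathbb E_gh^2(g,\tilde g)\le AR_n$.

*Proof:* Since $h\le1$ and $\varrho_n\le1$, taking $\varepsilon=1$ in Theorem 4(iii) gives (9). For $g\in\mathcal G$, a minimizer $k$ in (1) therefore satisfies $k\le k_n$ and $h^2(g,\mathcal G_k)\le2R_n/c$. The triangle inequality gives (10).

If $R_n=0$, then $\mathcal G$ is a single point by the two-point bound above, and the last claim is trivial. Otherwise, take an estimator $\hat g$ with maximal risk at most $2R_n$. Let $\tilde g$ be the first element of a fixed dense sequence in $\mathcal G_{k_n}$ such that $h(\hat g,\tilde g)\le h(\hat g,\mathcal G_{k_n})+\sqrt{R_n}$. For $g\in\mathcal G$,

$$h(g,\tilde g)\le2h(g,\hat g)+h(g,\mathcal G_{k_n})+\sqrt{R_n}.$$

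Squaring and taking expectations finishes the proof. ∎

The order of $k_n$ cannot be reduced in general. If $\mathcal C$ consists of $M$ densities with disjoint supports, the empirical weights give $1+nR_n\le M$. The uniform mixture $g$ has $h^2(g,\mathcal G_k)=1-\sqrt{k/M}$ for $k\le M$. So at least $M/2$ components are needed for risk $O(R_n)$ once $n/M$ is large.

For a matching upper bound we use the following form of the model selection theorems in [5], [6]. Let $\mathcal S$ be a finite set of densities, with weights $\omega\ge0$ satisfying $\sum_{u\in\mathcal S}e^{-\omega(u)}\le1$. Then there is an $\mathcal S$-valued estimator $\hat g$ such that, for every density $f$,

$$\mathbb E_fh^2(f,\hat g)\le A\min_{u\in\mathcal S}\Big\{h^2(f,u)+\frac{1+\omega(u)}n\Big\}. \tag{11}$$

*Corollary 6:* Suppose that $\mathcal C$ is covered by $\mathcal N_n<\infty$ Hellinger balls of radius $n^{-1/2}$ centered in $\mathcal C$, and put $\ell_n=\log(2n\mathcal N_n)$. There is a finite mixture estimator $\hat g$ such that, for every $g\in\mathcal G$ and $\varepsilon=\sqrt{\varrho_n(g)}$,

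$$\sup_{f\in B(g,\varepsilon)}\mathbb E_fh^2(f,\hat g)\le A\ell_n\Big(R_n(g,\varepsilon)+\frac1n\Big). \tag{12}$$

Furthermore,

$$\frac c2\sup_{g\in\mathcal G}\varrho_n(g)\le R_n\le A\ell_n\Big(\sup_{g\in\mathcal G}\varrho_n(g)+\frac1n\Big). \tag{13}$$

*Proof:* Let $\mathcal S_k$ consist of the mixtures of at most $k$ centers with weights in $n^{-1}\mathbb Z$. Then $|\mathcal S_k|\le((n+1)\mathcal N_n)^k$, and $\mathcal S=\bigcup_k\mathcal S_k$ is finite. Put $\omega(u)=k\log(2(n+1)\mathcal N_n)$, where $k$ is the least index with $u\in\mathcal S_k$. These weights satisfy $\sum_ue^{-\omega(u)}\le1$.

Given an element of $\mathcal G_k$, replace its components by nearby centers and round its weights. The first change costs at most $n^{-1/2}$ in $h$, by joint convexity. The second costs at most $\sqrt{k/n}$, because $h^2$ is bounded by the total variation distance. Hence (11) gives

$$\mathbb E_fh^2(f,\hat g)\le A\ell_n\big(\varrho_n(f)+1/n\big).$$

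Together with (9), this proves (13). For $f\in B(g,\varepsilon)$ we have $\varrho_n(f)\le2\varrho_n(g)+2\varepsilon^2=4\varrho_n(g)$. Theorem 4(iii) now gives (12). ∎

When $\mathcal N_n$ grows polynomially, $\ell_n=O(\log n)$. In that case (13) shows that finite mixture approximation determines the minimax rate up to logarithmic terms.

*From approximation bounds to risk bounds.* Definition (1) implies $\varrho_n(g)\ge\min\{\varepsilon^2,(k(g,\varepsilon)-1)/n\}$ for every $\varepsilon>0$. Any lower bound on the number of components therefore gives a lower bound on the risk.

For example, consider unit-variance Gaussian mixtures with means in a fixed bounded interval. By [9, Theorem 1], some of them need order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ components. Taking $\varepsilon=n^{-1/4}$ in (9) recovers the lower bound $\log n/(n\log\log n)$ of [10], which is sharp by [11].

Moment constraints on the mixing distribution are covered as well. The vertices of the intersection of a simplex with a half-space have at most two nonzero entries. The finite mixtures satisfying one moment inequality are thus the convex hull of the two-component mixtures satisfying it, and we may take the latter as $\mathcal C$.

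Fix $0<\alpha\le2$ and $b>0$, and consider Gaussian mixtures whose mixing distribution satisfies $\mathbb E\exp(|\theta/b|^\alpha)\le2$. This class is the closure of its finite mixtures: round $\theta$ toward zero for one inclusion, and use tightness and Fatou's lemma for the other. By [9, Theorem 2], some of its members need order $(\log(1/\varepsilon))^{1/2+1/\alpha}$ Gaussian components. Hence its minimax risk is at least a constant, depending on $\alpha$ and $b$, times $(\log n)^{1/2+1/\alpha}/n$ for large $n$.

*The choice of distance.* By (3), all our risk lower bounds also hold for KL loss. If $0<a\le\phi\le b$ for all $\phi\in\mathcal C$, then $D\le8(b/a)h^2$ on $\mathcal G$. In this setting, the approximation error in (1) may also be measured in KL divergence, with constants depending on $b/a$.

Without such a condition, Corollary 5 fails for $D$. Let $\mu$ be the product Bernoulli$(\eta)$ measure on $\{0,1\}^{\mathbb N}$, with $0<\eta<1$, and let $\phi_i(x)=\mathbf 1\{x_i=0\}/(1-\eta)$. The constant estimator $1$ has KL risk at most $-\log(1-\eta)$ over $\mathcal G$, which can be arbitrarily small. Yet if $g$ is the average of $\phi_1,\dots,\phi_{k+1}$, every $g_k\in\mathcal G_k$ vanishes on a set to which $g$ gives positive mass. Thus $D(g\|g_k)=\infty$.

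Corollary 5 also fails for $\gamma_K$. Let $\mathcal C$ be the point masses on $\mathbb N$ and $K(x,y)=\mathbf 1\{x=y\}$, so that $\gamma_K$ is the $\ell_2$ distance. The empirical distribution has squared risk at most $1/n$, so $n$ times the minimax risk is at most one. However, the uniform distribution on $2k$ points has squared distance at least $1/(4k)$ from $\mathcal G_k$. Order $n$ components are therefore needed, as the bound of [3] suggests.

## IV. Conclusion & Discussion

In Hellinger distance, a mixture that needs many components is always surrounded by mixtures that are hard to tell apart. This holds for every base class and at every density in its closed convex hull, with absolute constants. It makes the index of resolvability a local minimax lower bound, and it shows that $O(1+nR_n)$ components suffice for the minimax rate.

Two questions remain. Theorem 2 is an existence result, and we do not know whether a greedy procedure such as that of [1] can attain (10). We have also not determined the smallest factor that could replace $\ell_n$ in the local bound (12).
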